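# How Many Sensors Learn a Fractional-order Network? A Threshold Near n/log n for Separated Orders and Perturbed Couplings

Claude

*Autonomous unpublished manuscript*

***Abstract*— Scenario-based sensor selection for fractional-order systems presupposes a model of the whole network in every scenario. We ask how many fixed sensors can learn these models. The network has n nodes and well-conditioned Gaussian noise. Its orders lie in a compact subinterval of (0,1) and are Ω(1/n) apart, and its coupling matrix is an arbitrary bounded matrix plus a small Gaussian perturbation. Let r exceed a constant and let m = n/r. With high probability, every set of r sensors recovers all orders, couplings and noise covariances, up to the labels and units of the hidden nodes. This takes poly(n)·exp(O(m log m)) independent trials and arithmetic operations. Conversely, if the nominal network has a stability margin, every placement needs exp(Ω(m/log m)) measurements. Hence, up to log log n factors, n/log n sensors are necessary and sufficient to learn this class in polynomial time. With equal orders, all n sensors are necessary.**

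## I. INTRODUCTION

Discrete-time fractional-order systems are compact models for signals with long memory, such as the electroencephalogram (EEG). Each node has its own fractional order, and the nodes interact through a coupling matrix. Pequito, Clark and Pappas [1] posed the problem of choosing r of the n nodes so that the state is estimated well in each of several *scenarios*, for instance the tasks that a subject may perform.

Their formulation takes the model of every scenario as input, and their EEG models are fitted to recordings from all 64 channels. A new subject or task therefore seems to call for the full array again. They close by asking for criteria that cover identification of the models together with state estimation. We take up the question behind this request: can the reduced array learn each scenario by itself, including the nodes it never measures, and how small can it be?

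In [2], sensors are placed to obtain structural observability, which concerns the state and not the model. In [3], [4], finite-sample identification guarantees are proved when every node is measured. The closest work is [5], which fits a fractional-order network with hidden nodes by expectation-maximization. It assumes that the hidden orders are known and gives no recovery guarantee. For linear time-invariant (LTI) systems, polynomial-time learning is possible when the observability and controllability matrices are assumed well conditioned [6]. The hidden part is then determined only up to a change of basis that mixes its nodes [6], [7]. Lower bounds for ill-conditioned LTI systems appear in [6], [8], [9]. We know of no earlier finite-sample guarantee for the hidden part of a fractional-order network.

We make three contributions, for separated orders and randomly perturbed couplings: (*i*) a lower bound, nearly exponential in n/r, that holds for every placement around every nominal network with a stability margin; (*ii*) a proof that every large enough placement is well conditioned, with no assumption of observability or stability; and (*iii*) a spectral algorithm that recovers the whole network from repeated trials and matches the lower bound up to logarithmic factors in the exponent.

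Section II states the problem and Section III proves the results. Section IV derives the sensor threshold and discusses its scope.

## II. PROBLEM STATEMENT

Each of N scenarios is a system of the form used in [1],

$$\Delta^\alpha x_{k+1}=Ax_k+w_k,\qquad y_k=\mathbb I_{\mathcal J}x_k+v_k,\qquad k\ge0. \tag{1}$$

Here $x_k\in\mathbb R^n$ and $(\Delta^\alpha x_k)_j=\sum_{l=0}^k(-1)^l\binom{\alpha_j}{l}x_{k-l,j}$. The $r\times n$ matrix $\mathbb I_{\mathcal J}$ selects the nodes in $\mathcal J$, and $m=n/r$. The vectors $x_0,w_k,v_k$ are independent centered Gaussians with covariances $P,Q,\sigma^2I$. A *trial* of length $T$ is an independent run of (1) that records $y_0,\dots,y_{T-1}$. Trials are labeled by scenario, so we omit the scenario index.

Fix $\mathcal I=[a,1-a]$ with $0<a\le1/4$, and let $K\ge4$. We use three assumptions.

- **(A1)** The orders lie in $\mathcal I$, and $|\alpha_i-\alpha_j|\ge1/(Kn)$ for $i\ne j$.
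- **(A2)** $A=\bar A+G$ with $\|\bar A\|\le K$. The entries of $G$ are independent $\mathcal N(0,\rho^2/n)$ variables, where $1/K\le\rho\le1$. Both $\bar A$ and $\alpha$ are fixed before $G$ is drawn.
- **(A3)** The eigenvalues of $P$ and $Q$, and $\sigma^2$, lie in $[1/K,K]$.

Assumption (A2) is the smoothed-analysis model of [10]. The matrix $G$ is drawn once and is shared by all trials of the scenario.

### A. Scenario Learning with Fixed Sensors

Measurements cannot reveal the label or the unit of a hidden node. We therefore call an estimate *γ-accurate* if, after the nodes are renumbered, each of its components is within $\gamma$ in operator norm of the corresponding component of

$$\big(\alpha,\;Z^{-1}AZ,\;\mathbb I_{\mathcal J}Z,\;Z^{-1}PZ^{-1},\;Z^{-1}QZ^{-1},\;\sigma^2\big), \tag{2}$$

for some diagonal $Z$ with $Z_{jj}^2=Q_{jj}$.

$(\mathcal P)$ *Knowing only $n$, $a$ and $K$, obtain a γ-accurate estimate of every scenario from one set of r sensors, using as few measurements as possible.*

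### B. Notation

We identify a sequence with its power series in the delay $z$. Put $t=1-z$ and $D=\operatorname{diag}(t^{\alpha_j})$. Then (1) reads $(D-zA)X=x_0+z\sum_kw_kz^k$, and the transfer function to the sensors is

$$F_A(z)=\mathbb I_{\mathcal J}(D-zA)^{-1}.$$

A vector series $X=\sum x_kz^k$ is also a matrix, with columns $x_k$ and rows $X_j$. Its first $\tau$ columns form $[X]_\tau$. We write $\|X\|_\tau$ for the Frobenius norm of $[X]_\tau$, and $\operatorname{dist}_\tau$ for the associated distance. The $d$-th largest singular value is $s_d$.

For $k\ge1$, the coefficient of $z^k$ in $t^\beta$ is $-\frac\beta k\prod_{i=1}^{k-1}(1-\beta/i)$. For $\beta\in(0,1)$ these coefficients sum to $-1$, and each is 1-Lipschitz in $\beta$. In particular, $\|t^\beta\xi\|_\tau\le2\|\xi\|_\tau$.

We use two standard facts [11]. First, $\Pr(\|G\|>4\rho)\le e^{-2n}$. Second, a subset of a ball of radius $R\ge\varepsilon$ in a $p$-dimensional normed space has an $\varepsilon$-net with at most $(3R/\varepsilon)^p$ points.

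## III. MAIN RESULTS

Section III-A proves the lower bound (Theorem 1), and Section III-B shows why the orders must differ. Section III-C proves that every placement is well conditioned (Theorem 2). Section III-D gives Algorithm 1 and its guarantee (Theorem 3).

### A. Fundamental Limit

**Theorem 1:** Assume (A1), (A2), $P=Q=I$, $\sigma=1$, and the stability margin

$$\|(D(z)-z\bar A)^{-1}\|\le1/(10\rho)\qquad\text{for }|z|\le1. \tag{3}$$

There is $c>0$, depending only on $a$ and $K$, such that the following holds when $m\ge1/c$. For each $\mathcal J$ of size $r$, fix trials of any lengths with at most $\exp(cm/\log m)$ scalar measurements in total. Fix also an estimator, which may know $\alpha,\bar A,\rho$. With probability at least $1-e^{-n}$ over $G$, none of these estimators is $c$-accurate with probability $2/3$ or more. ⋄

The data nearly depend on $A$ only through a few values of $F_A$, and these values leave $A$ free on a large affine space. Perturbation along nearly unobservable directions is also used in [6]. Clustering interpolation points at a branch point goes back to Newman [12].

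*Proof:* Constants in this proof depend only on $a$ and $K$. Let $\mathcal K=\{A:\|A-\bar A\|<5\rho\}$. For $A\in\mathcal K$, (3) gives $\|(D-zA)^{-1}\|\le K$ on the closed unit disc. In particular, $\|A^{-1}\|\le K$.

*Step 1: interpolation.* Substitute $z=1-e^{-u}$. The closed disc without the point 1 corresponds to the convex set

$$\mathcal S=\{u:\ |\operatorname{Im}u|<\pi/2,\ e^{-\operatorname{Re}u}\le2\cos\operatorname{Im}u\}.$$

The matrix $\mathcal N_A(u)=\operatorname{diag}(e^{-\alpha_ju})-(1-e^{-u})A$ is entire, and its derivative is bounded on $\operatorname{Re}u\ge-2$. Moreover, $\|\mathcal N_A(u)+A\|\le Ce^{-a\operatorname{Re}u}$ on $\operatorname{Re}u\ge0$. Hence $\|\mathcal N_A^{-1}\|\le2K$ on a fixed convex neighborhood $\Omega$ of $\mathcal S$, and on a fixed half-plane $\operatorname{Re}u>u_0\ge2$.

Let $L=\lfloor m/(4\log_2m)\rfloor$. Choose $L$ distinct points in each interval $[2^iu_0,2^{i+1}u_0)$, for $1\le i\le\lceil\log_2L\rceil$. Let $\Phi(A)$ stack the values of $\mathbb I_{\mathcal J}\mathcal N_A^{-1}$ at these points. It has at most $n/2$ rows.

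Suppose that $A,A'\in\mathcal K$ and $\Phi(A)=\Phi(A')$. Put $f=\mathbb I_{\mathcal J}(\mathcal N_A^{-1}-\mathcal N_{A'}^{-1})$. On either domain $\|f\|\le4K$. If $f$ has $L$ zeros within bounded hyperbolic distance of $u$, division by Blaschke factors gives $\|f(u)\|\le4Ke^{-c'L}$.

This applies in $\Omega$ to the points of $\mathcal S$ with $\operatorname{Re}u\le2u_0$. It applies in the half-plane to those whose real part lies in the closure of a chosen interval. Beyond the last endpoint $u^*\ge L$, we have $\|f(u)-f(u^*)\|\le Ce^{-aL}$. Thus

$$\sup_{|z|\le1}\|F_A-F_{A'}\|\le Ce^{-c'L}.$$

A trial has covariance $\mathcal T\mathcal T^\top+I$, where $\mathcal T$ is block Toeplitz with symbol $F_A$. The covariances of the full data under $A$ and $A'$ are therefore at least $I$ and differ in norm by at most $Ce^{-c'L}$. With at most $e^{c'L}$ measurements, the relative entropy of the two laws is at most $Ce^{-c'L}$. For large $m$, their total variation distance is below $1/3$.

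*Step 2: the fibers.* A row $\psi$ of $\Phi(A)$, taken at the point $u$, is characterized by an equation $\psi\mathcal N_A(u)=e_j^\top$. So this row is the same for $A'$ if and only if $\psi(A'-A)=0$.

Choose a largest square submatrix $\Psi_1$ of $\Phi$ whose determinant is not identically zero on $\mathcal K$. Let $\Psi$ consist of the corresponding full rows. By analyticity, $\det\Psi_1\ne0$ almost everywhere, and there $\Psi$ and $\Phi$ have the same row space. Their common fibers are thus intersections of $\mathcal K$ with affine spaces of dimension at least $n^2/2$.

Let $A_2$ consist of the rows of $A$ whose indices are not column indices of $\Psi_1$. The map $A\mapsto(\Psi,A_2)$ is injective where $\det\Psi_1\ne0$. Since $d\psi=z\,\psi\,dA\,\mathcal N_A(u)^{-1}$, its Jacobian has absolute value

$$|\det\Psi_1|^n\prod_{\text{rows of }\Psi}z^n\,|\det\mathcal N_A(u)|^{-1}.$$

Along a fiber only the last determinants vary, and each lies in $[C^{-n},C^n]$. The Gaussian density varies on $\mathcal K$ by a factor of at most $e^{13n^2}$. Hence, given $\Psi$ and $A\in\mathcal K$, the density of $A$ on its fiber varies by a factor of at most $C^{n^2}$.

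*Step 3: conclusion.* Let $\mathcal G_{\mathcal J}$ be the set of $A$ with $\|A-\bar A\|\le4\rho$ at which the estimator is γ-accurate with probability at least $2/3$. If $A,A'\in\mathcal G_{\mathcal J}$ share a fiber, Step 1 shows that some output is accurate for both. Then $A'$ is within $2\gamma$ of a conjugate of $A$ by a signed permutation.

So $\mathcal G_{\mathcal J}$ is covered, within each fiber, by $(2n)^n$ balls of radius $4\gamma$. A fiber that meets $\mathcal G_{\mathcal J}$ contains a ball of radius $\rho$. For a small constant $\gamma$, it follows that

$$\Pr(A\in\mathcal G_{\mathcal J})\le C^{n^2}(2n)^n(4\gamma/\rho)^{n^2/2}\le e^{-3n^2}.$$

Sum over $\mathcal J$ and add $\Pr(\|G\|>4\rho)$. ■

### B. Failure under Equal Orders

Suppose that a hidden node $j$ has the same order as another node $i$. For every real $s$, the matrix $Z=I+se_je_i^\top$ commutes with $D$ and satisfies $\mathbb I_{\mathcal J}Z=\mathbb I_{\mathcal J}$. The change of state $x\mapsto Z^{-1}x$ gives another model (1), with transformed covariances and the same output law. It replaces $A_{jj}$ by $A_{jj}-sA_{ij}$, which no change of units can do.

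Thus, when all orders coincide, as they do for LTI systems, $(\mathcal P)$ requires all $n$ sensors however much data is collected. ◦

### C. Conditioning of Arbitrary Placements

From now on, $C$ denotes constants that depend only on $a$. For $\beta\in\mathcal I$, let $\mathcal U_\beta=\operatorname{span}\{1,z,z^2,t^\beta\}$. This space contains

$$\varphi_\beta=\sum_{k\ge3}z^k\prod_{i=4}^k\frac{i-1-\beta}{i},$$

whose $k$-th coefficient lies in $(0,3/k]$. Define

$$\Pi_\beta\xi=\xi-\xi_0-\xi_1z-\xi_2z^2-\xi_3\varphi_\beta,$$

and apply $\Pi_\beta$ to vector series row by row. Its kernel is $\mathcal U_\beta$. For $\|\cdot\|_\tau$, it has norm at most 3 and is $2\sqrt\tau$-Lipschitz in $\beta$. Finally, put

$$\nu_\beta(X)=\|\operatorname{diag}(\alpha_j-\beta)x_0\|+\|x_1\|+\|x_2\|+\|x_3\|.$$

Forcing from $\mathcal U_\beta$ can produce a single impulse at a node of order $\beta$. The next theorem says that every other response is seen by the sensors.

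**Theorem 2:** Assume (A1), (A2) and $r\ge C$. There is a horizon $T\le Cm$, depending only on $a$ and $m$, such that the following holds with probability at least $1-e^{-n}$. We have $\|A\|\le2K$, and

$$\nu_\beta(X)\le(Km)^{Cm}\,\|\Pi_\beta X_{\mathcal J}\|_T \tag{4}$$

for every $\mathcal J$ of size $r$, every $\beta\in\mathcal I$, and every $X$ for which all rows of $(D-zA)X$ lie in $\mathcal U_\beta$. ⋄

We will show that a nontrivial response has large numerical rank, and that $r$ random rows of $A$ cannot hide such a response. The first of two lemmas gives rank at least one.

**Lemma 1:** There is $C_0$, depending only on $a$, such that for all $\alpha,\beta\in\mathcal I$, all $\tau\ge C_0$ and every scalar series $\xi$,

$$|\alpha-\beta||\xi_0|+|\xi_1|+|\xi_2|+|\xi_3|\le C_0\big(\|\Pi_\beta(z\xi)\|_\tau+\|\Pi_\beta(t^\alpha\xi)\|_\tau\big).\quad\diamond$$

*Proof:* Write $\xi=\xi_0+\xi_1z+\xi_2\varphi_\beta/z+f$, where $zf=\Pi_\beta(z\xi)$. Let $\chi=(t^\alpha-t^\beta)/(\alpha-\beta)$, read as $t^\beta\log t$ when $\alpha=\beta$. Then

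$$\Pi_\beta(t^\alpha\xi)-\Pi_\beta(t^\alpha f)=\Pi_\beta\big[(\alpha-\beta)\xi_0\,\chi+\xi_1\,zt^\alpha+\xi_2\,t^\alpha\varphi_\beta/z\big]. \tag{5}$$

We claim that $\chi$, $zt^\alpha$ and $t^\alpha\varphi_\beta/z$ are independent modulo $\mathcal U_\beta$. By monodromy at $z=1$, the functions $t^s$ and $t^s\log t$, for exponents $s$ distinct modulo 1, are independent over the polynomials.

Take a relation with coefficients $b_0,b_1,b_2$ and multiply it by $z$. It contains a nonzero multiple of $b_2t^{\alpha+\beta}$, and $\alpha+\beta$ is congruent to neither $\alpha$ nor $\beta$. If $\alpha+\beta\ne1$, this forces $b_2=0$. If $\alpha+\beta=1$, the polynomial part says that $z$ divides $b_2(1-z)$, so again $b_2=0$. The coefficients of $t^\alpha\log t$ and $t^\alpha$ now give $b_0=b_1=0$.

The Taylor coefficients of the three series are continuous in $(\alpha,\beta)$. By compactness, their images under $\Pi_\beta$ are uniformly independent on one finite horizon. So (5) bounds the first three terms of the lemma. The fourth follows from $|\xi_3|\le|\xi_2|+|f_3|$. ■

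The second lemma says that a space of small dimension cannot be nearly preserved, even in part, by many different fractional differences. It is a quantitative counterpart of the Wronskian argument for subspace designs in [13].

**Lemma 2:** Assume (A1), and let $\tau\le n$ be a multiple of 10. Let $W$ be a space of real polynomials of degree less than $\tau$, with dimension $1\le d\le\tau/40$. Let $0<\varepsilon\le(K\tau)^{-L_0\tau}$, where $L_0$ is a large absolute constant. There are subspaces $W^1,\dots,W^n\subseteq W$ with $\sum_j\dim W^j\le13nd^2/\tau$ such that, for every $j$ and every real series $\xi$,

$$\operatorname{dist}_{\tau/10}(\xi,W^j)\le\varepsilon^{-1/2}\big(\operatorname{dist}_\tau(\xi,W)+\operatorname{dist}_\tau(t^{\alpha_j}\xi,W)+\varepsilon\|\xi\|_\tau\big).\quad\diamond \tag{6}$$

*Proof:* Put $\theta=\varepsilon^{1/\tau}$, $H=\theta^{-2d}$ and $\delta=\varepsilon^{1/4}$.

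*An annihilator of W.* Fix a basis of $W$. Let $\omega_i$ be the Wronskian of its first $i$ elements, with $\omega_0=1$. These are nonzero polynomials of degree at most $\tau^2$. Put $h_i=\omega_i'/\omega_i-\omega_{i-1}'/\omega_{i-1}$. By the classical Frobenius factorization, the operator $\mathcal L=(\partial-h_d)\cdots(\partial-h_1)$ annihilates $W$, where $\partial=d/dz$. For $\zeta\in\mathbb C$, set

$$\mathcal L_\zeta f=(-t)^dt^{-\zeta}\mathcal L(t^\zeta f)=(-t)^d(\partial-h_d-\zeta/t)\cdots(\partial-h_1-\zeta/t)f.$$

This is a polynomial in $\zeta$ with leading term $\zeta^df$.

The $\omega_i$ have at most $\tau^3$ zeros in total. Put $b=\theta/(16\tau^3)$, and choose $R\in[\theta/4,\theta/2]$ at distance at least $b$ from their moduli. On the annulus $||z|-R|\le b/2$ we have $|h_i|\le4\tau^2/b$.

Apply Cauchy's estimate to each of the $d$ factors, shrinking the annulus by $b/(2d)$ each time. For $|\zeta|\le2$, each factor costs $O(\tau^5/\theta)$. So, for large $L_0$ and analytic $f$,

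$$\max_{|z|=R}|\mathcal L_\zeta f|\le\frac H{3\tau}\max_{|z|\le R+b}|f|. \tag{7}$$

*Counting small singular values.* Let $|\cdot|_R$ be the normalized $L^2$ norm on the circle $|z|=R$. Let $\mathcal M(\zeta)$ be the compression of $\mathcal L_\zeta$ to $W\otimes\mathbb C$ for this norm. It is real for real $\zeta$, and $\det\mathcal M(\zeta)$ is monic of degree $d^2$.

Polynomials of degree less than $\tau$ satisfy $\max_{|z|\le R+b}|f|\le3\sqrt\tau\,|f|_R$. Thus (7) gives $\|\mathcal M(\zeta)\|\le H$ for $|\zeta|\le2$, and hence $\|\mathcal M'(\zeta)\|\le2H$ for $|\zeta|\le3/2$.

Let $W^j$ be spanned by the real right singular vectors of $\mathcal M(\alpha_j)$ with singular value at most $\delta$. Put $k_j=\dim W^j$. On the circle $|\zeta-\alpha_j|=\delta$, at least $k_j$ singular values are at most $3H\delta$. Jensen's formula gives

$$\prod_\lambda\max(|\alpha_j-\lambda|,\delta)\le(3H)^d\delta^{k_j},$$

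where $\lambda$ runs over the $d^2$ roots of the determinant.

By (A1), the $(i+1)$-th closest order to a given $\lambda$ is at distance at least $i/(2Kn)$. Hence $\prod_j\max(|\alpha_j-\lambda|,\delta)\ge\delta(2eK)^{-n}$. Multiplying the last display over $j$ gives

$$\delta^{\sum_jk_j-d^2}\ge(2eK)^{-nd^2}(3H)^{-nd}\ge\theta^{3nd^2}.$$

Since $\delta=\theta^{\tau/4}$, we obtain $\sum_jk_j\le d^2+12nd^2/\tau\le13nd^2/\tau$.

*Proof of (6).* Let $\Delta$ be the bracket in (6), and let $\bar\xi\in W$ be nearest to $\xi$ in $\|\cdot\|_\tau$. Then $t^{\alpha_j}\bar\xi=g+f$, with $g\in W$ and $\|f\|_\tau\le2\Delta$. The later coefficients of $f$ are bounded by $2\|\xi\|_\tau$. As $\theta^\tau=\varepsilon$, we have $|f|\le8\Delta$ on $|z|\le\theta$.

Now $\mathcal L_{\alpha_j}\bar\xi=\mathcal L_{\alpha_j}(t^{-\alpha_j}f)$, so (7) gives $|\mathcal M(\alpha_j)\bar\xi|_R\le H\Delta$. Therefore $\bar\xi$ is within $H\Delta/\delta$ of $W^j$ in $|\cdot|_R$. Passing to the first $\tau/10$ coefficients costs a factor $R^{-\tau/10}$. Since $H\le\varepsilon^{-1/20}$,

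$$\operatorname{dist}_{\tau/10}(\xi,W^j)\le\Delta+4^{\tau/10}\varepsilon^{-1/10-1/20-1/4}\Delta\le\varepsilon^{-1/2}\Delta.\qquad■$$

We also need a small-ball estimate. Let $A'$ consist of $q$ fixed rows of $A$. Let $Y,Y'$ be independent of these rows, with $s_d(Y)\ge s$ and $qd\ge n/2$. Then

$$\Pr(\|A'Y-Y'\|_F\le\eta)\le(3K\eta/s)^{qd}. \tag{8}$$

To see this, project onto the top $d$ right singular vectors of $Y$. This gives $qd$ independent Gaussians with standard deviation at least $\rho s/\sqrt n$. A ball of radius $\eta$ in $\mathbb R^{qd}$ has volume at most $(2\pi e\eta^2/(qd))^{qd/2}$, and (8) follows.

*Proof of Theorem 2:* Fix an integer $T_0\ge\max(12C_0,2\cdot10^5)$. Put $d_i=10^i$ and $T_i=T_0d_i$. Let $\ell$ be least with $d_\ell\ge50m$, and set

$$T=T_\ell,\qquad\kappa=KT,\qquad\varepsilon_i=\kappa^{-LT_i}.$$

For $r\ge10^6T_0$ we have $T\le n/2000$.

When we work at horizon $T_i$, the letter $\mu$ denotes any factor $\kappa^{O(T_i)}$ whose implied constant does not depend on $L$. We choose the constant $L\ge L_0$ so that each such factor is at most $\varepsilon_i^{-1/100}$. Errors in different rows are always combined in Frobenius norm, so $\mu$ hides no factor of $n$.

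All events below include the condition $\|A\|\le2K$, which fails with probability at most $e^{-2n}$. Under it, induction shows that the $k$-th coefficient of $(D-zA)^{-1}$ has norm at most $\kappa^k$. The same holds for the inverse of each principal submatrix of $D-zA$.

Write $\tilde X=\Pi_\beta(zX)$. Call $(\beta,B,X)$ *admissible* if $\beta\in\mathcal I$, $B$ is a set of at most $2n/T$ nodes, and

- (a) $\|x_k\|\le\kappa^{k+2}$ for all $k$;
- (b) $\Pi_\beta(DX)$ and $A\tilde X$ agree in the rows outside $B$;
- (c) $\|\tilde X\|_{T_0}\ge1/\kappa$.

*Step 1: normalization.* Let $X$ be as in the theorem, scaled so that $\nu_\beta(X)=1$. Then $\Pi_\beta(DX)=A\tilde X$, and Lemma 1, applied to each row, gives (c).

Put $U=(D-zA)(X-x_0)$. Its first four coefficients have norm at most $2K+1$. The coefficients of $\Pi_\beta U=-\Pi_\beta((D-t^\beta I)x_0)$ have norm at most 2. So every coefficient of $U$ has norm at most $\kappa$, which gives (a) for $k\ge1$.

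Let $B=\{j:|\alpha_j-\beta|\le1/(2\kappa)\}$. By (A1), $|B|\le1+n/T\le2n/T$. Set the entries of $x_0$ in $B$ to zero, so that $\|x_0\|\le2\kappa$. This changes neither $\tilde X$, nor $\Pi_\beta X$, nor the rows of $DX$ outside $B$. It therefore suffices to prove $\|\Pi_\beta X_{\mathcal J}\|_T>\varepsilon_\ell^3$ for all admissible triples.

*Step 2: the rank grows.* We show that, with high probability, all admissible triples satisfy

$$s_{d_i}([\tilde X]_{T_i})\ge\varepsilon_i,\qquad0\le i\le\ell. \tag{9}$$

For $i=0$ this follows from (c). Suppose that some triple satisfies (9) at $i-1$ and violates it at $i$. Write $d,\tau,\varepsilon$ for $d_i,T_i,\varepsilon_i$, and note that $\varepsilon_{i-1}=\varepsilon^{1/10}$.

The rows of $[\tilde X]_\tau$ lie within $\mu\varepsilon$ of a $d$-dimensional space $W_0$. We may take $W_0$ from a fixed list of at most $\varepsilon^{-2d\tau}$ spaces, obtained from an $\varepsilon$-net of orthonormal frames. Round $\beta$ to a point $\beta'$ of an $\varepsilon$-grid.

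By (b), the rows of $zX$, and the rows of $DX$ outside $B$, lie within $\mu\varepsilon$ of $W_1=W_0+[\mathcal U_{\beta'}]_\tau$. Let $W$ be spanned by $W_1$, its backward shift, and $z^{\tau-1}$. Then $\dim W\le2d+9\le3d$, and the rows of $X$ also lie within $\mu\varepsilon$ of $W$.

Apply Lemma 2 to the rows outside $B$, and use $W$ itself for the rows in $B$. It follows that $[X]_{\tau/10}$ is within $\mu\varepsilon^{1/2}$ of a linear space of matrices determined by $(\beta',W_0,B)$. The dimension of this space is at most

$$13n(3d)^2/\tau+3d|B|\le123\,nd/T_0\le nd/1000.$$

Take an $\varepsilon^{1/2}$-net of its ball of radius $\mu$. We obtain a *deterministic* list of at most

$$2^n\,\varepsilon^{-1-2d\tau-nd/1000}\le\varepsilon^{-nd/250}$$

triples $(\beta',B,Y)$, one of which has $\|X-Y\|_{\tau/10}\le\mu\varepsilon^{1/2}$.

For that triple, put $\tilde Y=[\Pi_{\beta'}(zY)]_{\tau/10}$. Then $s_{d/10}(\tilde Y)\ge\varepsilon^{1/10}/2$. By (b), the rows of $A\tilde Y-[\Pi_{\beta'}(DY)]_{\tau/10}$ outside $B$ have total norm at most $\mu\varepsilon^{1/2}$. There are at least $n/2$ such rows. By (8), a given member of the list has both properties with probability at most $(\mu\varepsilon^{2/5})^{nd/20}\le\varepsilon^{nd/60}$.

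So stage $i$ fails with probability at most $\varepsilon_i^{nd_i/80}$.

*Step 3: the sensors see the response.* Write $d,\varepsilon$ for $d_\ell,\varepsilon_\ell$. Suppose that an admissible triple satisfies (9) and $\|\Pi_\beta X_{\mathcal J}\|_T\le\varepsilon^3$. Fix $\mathcal J$ and $B$, and condition on the rows of $A$ outside $\mathcal J$.

The matrix $[X]_T$ is then a known linear function, of norm at most $\mu$, of $X_{\mathcal J}$ and of the rows of $(D-zA)X$ outside $\mathcal J$. Up to an error $\varepsilon^3$, these data are described by $\beta$, by $T$ numbers for each row in $B\setminus\mathcal J$, and by four numbers for each other row. This is a vector of at most $7n$ parameters, of norm at most $\mu$, on which the data depend $\mu$-Lipschitz continuously.

An $\varepsilon^3$-net gives at most $\varepsilon^{-22n}$ pairs $(\beta',Y)$, all independent of the rows of $A$ in $\mathcal J$. One of them has $|\beta-\beta'|\le\varepsilon^3$ and $\|X-Y\|_T\le\mu\varepsilon^3$. For it, $\tilde Y=[\Pi_{\beta'}(zY)]_T$ satisfies $s_d(\tilde Y)\ge\varepsilon/2$. The rows of $A\tilde Y-[\Pi_{\beta'}(DY)]_T$ in $\mathcal J\setminus B$ have total norm at most $\mu\varepsilon^3$.

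There are at least $r/2$ such rows, and $rd/2\ge25n$. By (8), a given pair has these properties with probability at most $(\mu\varepsilon^2)^{25n}\le\varepsilon^{25n}$. Summing over the pairs, $\mathcal J$ and $B$ gives at most $4^n\varepsilon^{3n}$.

The total failure probability is at most

$$e^{-2n}+\sum_{i=1}^\ell\varepsilon_i^{nd_i/80}+4^n\varepsilon_\ell^{3n}\le e^{-n}.$$

Finally, $\varepsilon_\ell^{-3}\le(Km)^{Cm}$. ■

### D. Proposed Approach

Identify $\mathbb R^{rT}$ with $\mathbb R^r$-valued series modulo $z^T$. Let $S$ and $\mathcal D_\beta$ be multiplication by $z$ and by $t^\beta$. Let $E$ embed $\mathbb R^r$ as the constants, and let $\mathcal O$ be the observability matrix, $\mathcal Ob=[F_Ab]_T$. The identity $F_A(D-zA)=\mathbb I_{\mathcal J}$ gives

$$\mathcal D_{\alpha_j}\mathcal Oe_j=S\mathcal OAe_j+E\,\mathbb I_{\mathcal J}e_j. \tag{10}$$

The covariance of a trial is $\Sigma=\mathcal OP\mathcal O^\top+\sum_{i\ge1}S^i\mathcal OQ(S^i\mathcal O)^\top+\sigma^2I$. Therefore

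$$\Gamma:=\Sigma-S\Sigma S^\top=\mathcal OP\mathcal O^\top+S\mathcal O(Q-P)(S\mathcal O)^\top+\sigma^2EE^\top. \tag{11}$$

We use (11) to find the range of $[\mathcal O,E]$, and (10) to find the individual nodes inside it. This combines subspace identification [14] with a scan in the style of MUSIC [15]. A grid search over orders is used for fully measured systems in [4]. The next result shows that the scan has no false solutions.

**Corollary 1:** On the event of Theorem 2, the following hold with $\Lambda=(Km)^{Cm}$.

(i) The least singular value of $[\mathcal O,S\mathcal O,S^2\mathcal O,E,SE]$ is at least $1/\Lambda$.

(ii) For $\beta\in\mathcal I$, $b,b'\in\mathbb R^n$ and $g,g',g''\in\mathbb R^r$, put $h=\mathcal D_\beta(\mathcal Ob+Eg)-S(\mathcal Ob'+Eg')-Eg''$. Then

$$\|\operatorname{diag}(\alpha_j-\beta)b\|+\|b'-Ab\|+\|g\|+\|g'\|+\|g''-\mathbb I_{\mathcal J}b\|\le\Lambda\|h\|.\quad\diamond$$

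*Proof:* (i) The image of $(b_0,b_1,b_2,g_0,g_1)$ is $h=[X_{\mathcal J}+g_0+g_1z]_T$, where $X=(D-zA)^{-1}(b_0+b_1z+b_2z^2)$. So $\|\Pi_\beta X_{\mathcal J}\|_T\le3\|h\|$. Applying (4) with $\beta=1/4$ and $\beta=3/4$ bounds $x_0,x_1,x_2$. These bound $b_0,b_1,b_2$, and then $g_0,g_1$.

(ii) Here $h=[X_{\mathcal J}+t^\beta g-zg'-g'']_T$, where $X=(D-zA)^{-1}(t^\beta b-zb')$. Again (4) bounds $\nu_\beta(X)$. We have $x_0=b$ and $b'-Ab=\operatorname{diag}(\alpha_j-\beta)b-x_1$, which bounds the first two terms. Since $|\binom\beta2|\ge a/4$, the coefficients of $z^2$, $z$ and $1$ in $h$ bound the last three terms in turn. ■

**Algorithm 1** Learning a scenario from $r$ sensors

**Input:** $M$ trials of length $T$, the numbers $n,a,K$, and a tolerance $\eta$.

**Output:** an estimate of (2).

1. Form the sample second-moment matrix $\hat\Sigma$, and put $\hat\Gamma=\hat\Sigma-S\hat\Sigma S^\top$.
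2. Let $\Xi$ project onto the right singular vectors of $\hat\Gamma S^\top$ with singular value at most $\eta^{1/2}$. Let $\hat V$ hold the top $n+r$ left singular vectors of $[\hat\Gamma\Xi,E]$.
3. Accept each point $\beta$ of an $\eta$-grid of $\mathcal I$ at which $[\mathcal D_\beta\hat V,-S\hat V,-E]$ has least singular value at most $\eta^{1/3}$. Keep a maximal set $\{\hat\alpha_j\}$ of accepted points that are more than $1/(2Kn)$ apart.
4. For each $\hat\alpha_j$, take the corresponding unit right singular vector $(p,p',g'')$. Let $\hat Vp$ be column $j$ of $\hat{\mathcal O}$.
5. Let column $j$ of $\hat A$ be the first $n$ entries of $[S\hat{\mathcal O},E]^+\mathcal D_{\hat\alpha_j}\hat{\mathcal O}e_j$. Take $E^\top\hat{\mathcal O}$ as the output matrix.
6. Put $\mathcal X=[\hat{\mathcal O},S\hat{\mathcal O},E]^+$. Read $\hat P$, $\hat Q-\hat P$ and $\hat\sigma^2$ from the diagonal blocks of $\mathcal X\hat\Gamma\mathcal X^\top$. Rescale the nodes so that $\hat Q$ has unit diagonal.

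**Theorem 3:** Assume (A1)–(A3) and $r\ge C$, where $C$ depends only on $a$. With probability at least $1-e^{-n}$ over $G$, the following holds for every set $\mathcal J$ of $r$ sensors and all $\gamma,\delta\in(0,1)$. From

$$M=\big\lceil(n/\gamma)^C(Km)^{Cm}\log(2/\delta)\big\rceil$$

trials of length $T\le Cm$, Algorithm 1 with a suitable $\eta$ returns a γ-accurate estimate with probability at least $1-\delta$. It uses a number of arithmetic operations polynomial in $M$. ⋄

*Proof:* We work on the event of Theorem 2. Let $\Lambda$ denote any factor of size $n^{O(1)}(Km)^{O(m)}$. It bounds $\|\mathcal O\|$ and $\|\Sigma\|$. We take $\eta=(\gamma/\Lambda)^6$ for a sufficiently large such factor. By concentration of Gaussian sample covariances [11], $\Lambda\eta^{-2}\log(2/\delta)$ trials give $\|\hat\Gamma-\Gamma\|\le\eta$ with probability at least $1-\delta$.

*The subspace.* Let $\mathcal V$ be the range of $[\mathcal O,E]$. By Corollary 1(i), it has dimension $n+r$.

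A unit vector $\lambda$ in the range of $\Xi$ has $\|\Gamma S^\top\lambda\|\le2\eta^{1/2}$. By (11), Corollary 1(i) and (A3), this gives $\|\mathcal O^\top S^\top\lambda\|\le\Lambda\eta^{1/2}$. So the middle term of (11) nearly annihilates $\lambda$. Hence $[\hat\Gamma\Xi,E]$ is within $\Lambda\eta^{1/2}$ of its projection onto $\mathcal V$.

Conversely, let $f=\mathcal Ob+Eg$ be a unit vector, so that $\|b\|,\|g\|\le\Lambda$. By Corollary 1(i), there is $\lambda$ of norm at most $\Lambda$ that satisfies $\mathcal O^\top\lambda=P^{-1}b$ and is orthogonal to the columns of $S\mathcal O,S^2\mathcal O,E,SE$. Then $\Gamma\lambda=\mathcal Ob$ and $\Gamma S^\top\lambda=0$. The second identity gives $\|\lambda-\Xi\lambda\|\le\Lambda\eta^{1/2}$. So $[\hat\Gamma\Xi,E]$ maps $(\lambda,g)$ to within $\Lambda\eta^{1/2}$ of $f$.

The projection of $[\hat\Gamma\Xi,E]$ onto $\mathcal V$ therefore has $n+r$ singular values of size at least $1/\Lambda$. By the perturbation bound for singular subspaces, $\|\hat V-V\|\le\Lambda\eta^{1/2}$ for some orthonormal basis $V$ of $\mathcal V$.

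*The nodes.* By (10), the matrix $[\mathcal D_\beta V,-SV,-E]$ has a nonzero kernel at each $\beta=\alpha_j$. It is $T$-Lipschitz in $\beta$, so the grid point nearest to $\alpha_j$ is accepted.

Now let $\beta$ be any accepted point, with singular vector $(p,p',g'')$. Write $Vp=\mathcal Ob+Eg$ and $Vp'=\mathcal Ob'+Eg'$. Corollary 1(ii) applies with $\|h\|\le2\eta^{1/3}$. It gives $1\le\Lambda\|b\|+\Lambda\eta^{1/3}$, and hence $1/\Lambda\le\|b\|\le\Lambda$. It also gives

$$\|\operatorname{diag}(\alpha_j-\beta)b\|+\|g\|\le\Lambda\eta^{1/3}.$$

Thus $|\beta-\alpha_j|\le\Lambda\eta^{1/3}$ for some $j$. By (A1), the other entries of $b$ have norm at most $\Lambda\eta^{1/3}$.

It follows that step 3 keeps exactly one point for each node. After renumbering, $\|\hat{\mathcal O}-\mathcal OZ\|\le\Lambda\eta^{1/3}$ for a diagonal $Z$ with $\|Z\|,\|Z^{-1}\|\le\Lambda$.

*The parameters.* On the exact data $(\alpha,\mathcal OZ,\Gamma)$, steps 5 and 6 return (2), by (10) and (11). By Corollary 1(i) and (A3), the pseudoinverses and the rescaling are $\Lambda$-Lipschitz within distance $1/\Lambda$ of these data. The final error is at most $\Lambda\eta^{1/3}\le\gamma$.

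The algorithm performs $O(1/\eta)$ singular value decompositions of matrices of size $O(n)$, each to precision polynomial in $\eta$. ■

## IV. EXAMPLES AND DISCUSSION

We first check that both bounds apply to the same networks. Take equally spaced orders in $\mathcal I$, and let $\bar A=-\operatorname{diag}(\alpha_j)$, $\rho=a/10$ and $K=10/a$. The coefficients of $t^{\alpha_j}$ beyond the linear one have absolute sum $1-\alpha_j$. So $|t^{\alpha_j}+\alpha_jz|\ge\alpha_j\ge a$ on the unit disc, and (3) holds.

For this network, and for any other covered by Theorem 1 with $a$ and $K$ fixed, let $r$ and $m$ be large. The number of measurements needed for a small constant accuracy then lies between

$$\exp\big(\Omega(m/\log m)\big)\qquad\text{and}\qquad n^{O(1)}\exp\big(O(m\log m)\big).$$

**Corollary 2:** Fix $a$ and $K$, and let $n\to\infty$.

(i) Suppose that $r\ge n\log\log n/\log n$ and that $N$ scenarios satisfy (A1)–(A3). With probability at least $1-Ne^{-n}$, every set of $r$ sensors learns every scenario to accuracy $1/n$, with polynomially many trials and operations per scenario.

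(ii) If $r=o\big(n/(\log n\,\log\log n)\big)$, then the scenarios of Theorem 1 require superpolynomially many measurements, wherever the sensors are placed. ⋄

*Proof:* In (i), $m\log(Km)=O(\log n)$, so we apply Theorem 3 and a union bound over the scenarios. In (ii), $m/(\log m\,\log n)\to\infty$, so we apply Theorem 1. ■

For identification in this model, then, the number of sensors decides tractability, and their location does not. A single placement, chosen with no knowledge of the models, serves exponentially many scenarios. Theorem 3 also allows $K$ to grow with $n$. If a fixed fraction of the nodes is measured, learning remains polynomial when the perturbation and the gaps between orders are only inverse polynomial.

The learned model can be used in the state estimator of [1]. Over a horizon $k\ge1$, the joint covariance of states and outputs is locally $K^{O(k)}$-Lipschitz in the parameters, and the output covariance is at least $I/K$. For $\gamma\le K^{-Ck}$, the estimator built from a γ-accurate model is therefore within $K^{O(k)}\gamma$ of the optimal one in operator norm, in the coordinates of (2).

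The results have limits. The constants are large and unoptimized, so the theorems make no numerical prediction for a 64-channel cap. Theorem 3 needs repeated trials whose memory starts at time zero, as in (1), and a perturbation of every entry of the coupling matrix. Theorem 1 needs the sensors to stay in place between trials.

## V. CONCLUSIONS AND FUTURE RESEARCH

We asked whether a reduced sensor array can learn the scenario models that sensor selection takes as input. For separated orders and randomly perturbed couplings, any placement of more than a constant number of sensors recovers the whole network. The cost is exponential in $n/r$ up to logarithmic factors in the exponent, and this is unavoidable for networks with a stability margin. The threshold for polynomial-time learning is thus $n/\log n$ sensors, up to $\log\log n$ factors.

Three problems remain open: closing the gap between the exponents $m/\log m$ and $m\log m$, obtaining an upper bound from a single stationary record, and treating perturbations confined to a sparse graph, where the location of the sensors should matter again.
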